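# One Ambiguous Prompt Can Ruin the Rest: Contagious Deterioration in AI Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is greedily retrained on feedback from best-responding users can end up worse than it started. In the known examples, the damage stays among intents that initially share a prompt. We ask how far it can spread.

Suppose there are $n$ intents and $n-1$ prompts, so that only two intents share a prompt. For deterministic rewards and strict preferences over answers, we determine the worst-case loss of utility up to an additive constant. It depends on how users choose between prompts that return the same answer. The loss is $n/2$ if they follow a common fixed order. It is $n-2\sqrt n$ if they try their initial prompt before following that order, and $n$ if they try their most recent prompt first. In the last case, four answers suffice for utility to fall from nearly $n-1$ to nearly $2$. This collapse occurs on a positive-measure set of games, and also with high probability under Bernoulli rewards when the initial sample is large.

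## 1. Introduction

The paper *Failure Modes in AI Retraining Dynamics* [1] studies a designer who answers each prompt greedily, according to past rewards, while users pick the prompts that serve their hidden intents best. It shows that utility can fall below its initial value even though incentives are aligned. Its examples consist of isolated copies of a three-intent game. Each copy has a prompt shared by two intents and loses less than $1/2$. The third intent, which has a prompt to itself, loses nothing.

These examples suggest that harm is proportional to the ambiguity of the interface. An intent with its own prompt looks safe, since the designer knows its rewards and already gives it the best answer.

We show that such intents are not safe. A badly served intent can move from prompt to prompt, lowering the estimate of each good answer until the designer abandons it. A single shared prompt is enough to start this process. We call the loss suffered by intents that began with their own prompts the *spillover*.

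We determine the worst-case spillover, to within one unit, for all $n>K\ge2$, where $K$ is the number of prompts. The table assumes deterministic rewards and strict preferences over answers, and allows any number of answers. Write $d=n-K$ and

$$\Phi(n,K):=\max_{k\in\{d+1,\dots,n\}}\frac{k(n-k)}{k+1}.$$

| Choice among equally good prompts | Worst-case spillover | When $K=n-1$ |
|---|---|---|
| **Fixed order** | exactly $(K-1)\frac{d}{d+1}$ | $n/2-1$ |
| **Loyal:** initial prompt, then fixed order | between $\Phi-1$ and $\Phi$ | $n-2\sqrt n+O(1)$ |
| **Sticky:** last prompt, then fixed order | between $K-2$ and $K-1$ | $n-O(1)$ |

When $K=n$, all three rules give zero loss. When $K=n-1$, spillover and total harm differ by at most $2$. The last column therefore shows how far the harm bound of $\frac12-\epsilon$ in [1, Theorem 8] can be improved at that size.

The three rules arise from arbitrarily small frictions. In particular, a tiny cost of switching prompts turns a worst-case loss of one half into almost total collapse. We also show that the designer can restore the first row of the table under any rule, by merging the feedback from prompts that return the same answer.

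**RELATED WORK: greedy learning.** The model, the notion of deterioration and the mechanism of frozen estimates are due to [1]. To our knowledge, its bounds are the only earlier bounds on harm in this model. Failures of greedy bandit algorithms caused by unlucky samples are studied in [2, 3]. Our examples need no randomness.

**Self-selection.** Schmit and Riquelme [4] show that empirical averages of self-selected ratings lead to linear regret. That migration between groups can move group averages in a misleading direction is the Will Rogers phenomenon [5], which underlies our constructions. Dean et al. [6] show that total risk never increases when learners reduce risk on their current users. Narang et al. [7] show that such learners can perform arbitrarily badly on users who do not choose them. Here, users lose good answers that they were already receiving.

## 2. Model and Preliminaries

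**Retraining game.** We use the model of [1]. There are $n$ intents, prompts $1,\dots,K$, and a finite set $A$ of answers. Intent $i$ has mean reward $\mu_{i,a}\in[0,1]$ for answer $a$. Rewards are *deterministic*, meaning equal to their means, unless we say that they are independent Bernoulli draws. We assume throughout that the game is *generic*: no intent has equal means for two answers. A set of games is *non-degenerate* if its reward matrices have positive Lebesgue measure.

**Dynamics.** A surjective initial policy assigns each intent a *home* prompt. Let $I_p$ be the set of intents with home $p$. The estimate $\hat\mu_{p,a}$ starts as the average of $n_0\ge1$ samples of answer $a$ from each intent in $I_p$. Each round $t\ge1$ has three steps.

1. Each prompt *plays* an answer with the highest estimate. Ties follow a fixed order on $A$.
2. Each intent uses a prompt whose answer is best for it. The intents that use a prompt form its *batch*.
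3. Each batch's rewards are added to the running average for that prompt and the answer it played. No other estimate changes.

Let $u_i^t$ be the mean reward of intent $i$ in round $t$. Let $u_i^0$ be its mean reward for the first answer played at its home. The initial utility is $W_0=\sum_i u_i^0$, and $u^*$ is the largest utility of any policy pair.

**Choosing among equivalent prompts.** Two prompts that play the same answer are tied for every user, and perturbing the rewards cannot remove this tie. The model of [1] leaves the choice open. We consider three rules.

- *Fixed order:* use the best prompt of lowest index.
- *Loyal:* use the home prompt if it is a best prompt, and otherwise follow the fixed order.
- *Sticky:* keep the previous round's prompt (initially the home) if it is a best prompt, and otherwise follow the fixed order.

The first rule describes myopic users who pay a tiny cost that increases with the index, such as prompt length. The other two add a slightly larger cost for leaving home or for changing prompts, respectively.

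**Definition 1 (Clear intents)** *A prompt $p$ is* ambiguous *if $|I_p|\ge2$. An intent is* clear *if its home is not ambiguous.*

With deterministic rewards, a clear intent starts with its favorite answer. Note that $d=n-K=\sum_p(|I_p|-1)$. If $d\ge1$, at most $K-1$ intents are clear, so at least $d+1$ are not.

**Definition 2 (Spillover)** *The spillover in round $t$ is $S_t:=\sum_{i\text{ clear}}(u_i^0-u_i^t)$. The spillover of the game is $S:=\limsup_t S_t$.*

In all of our constructions the policies are eventually constant, so the limiting utility used in [1] exists. We take $\epsilon\in(0,1)$ throughout.

## 3. Contagion

We first show that one ambiguous prompt can harm every clear intent, however users break ties.

**Theorem 3 (Contagion)** *Let $n>K\ge2$. For every $\epsilon$ there is a non-degenerate set of games, with one ambiguous prompt and $2K-1$ answers, in which the following holds for every $n_0$ and every tie-breaking rule. The initial utility is at least $u^*-\epsilon$. Each of the $K-1$ clear intents starts with utility above $1-\epsilon$ and ends with utility below $\frac1{d+1}+\epsilon$.*

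*With Bernoulli rewards, the same holds with probability at least $1-Ce^{-cn_0}$, where $C,c>0$ depend on the game.*

**Proof** [Proof Sketch] The ambiguous prompt contains $d$ *drifters*, for whom every answer is poor. They visit the other prompts in turn. At each one they dilute the estimate of the resident's favorite answer to about $1/(d+1)$, until the designer replaces it. ■

One might expect displaced intents to join the drifters and deepen the damage. Under the fixed order, they cannot.

**Theorem 4 (Utility floor)** *With deterministic rewards and the fixed-order rule, every clear intent satisfies $u_i^t\ge u_i^0/(d+1)$ in every round.*

**Proof** [Proof Sketch] Suppose that all intents with home $q$ choose answer $a$. Then $q$ must already have tried $a$. If $q$ also abandons $a$ at some point, these intents value $a$, on average, at least as much as its worst batch does. So a home can help to lower that batch's average only if it contributes fewer than all of its members. This leaves at most $d$ diluting intents. ■

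Together, the two theorems give the first row of the table. They also show that no tie-breaking rule has a smaller worst-case spillover than the fixed order.

## 4. Habit and Collapse

Under the fixed order, everyone who wants a given answer lands in the same batch. Habits separate the satisfied users of an answer from the dissatisfied ones.

**Loyal users.** A loyal intent stays home while its favorite answer is played there. Meanwhile, drifters can discredit the same answer at other prompts and recruit the residents of those prompts.

**Theorem 5 (Square-root law)** *Let $n>K\ge2$, with deterministic rewards and loyal users. Then $S_t\le\Phi(n,K)$ in every round of every game. For every $n_0$, there is a non-degenerate set of games with one ambiguous prompt and $S\ge\Phi(n,K)-1$.*

The quantity $k(n-k)/(k+1)$ describes a crowd of $k$ badly served intents that drives each of the others down to $1/(k+1)$. It equals

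$$n+2-(k+1)-\frac{n+1}{k+1},$$

so it peaks near $k=\sqrt n$. For loyal users, one ambiguous prompt is thus about as harmful as an excess of $\sqrt n$ intents.

**Sticky users.** A sticky intent that leaves home does not come back when its favorite answer returns there. The answer is then judged on the drifter's feedback alone.

**Theorem 6 (Collapse)** *Let $n>K\ge3$, with sticky users. For every $\epsilon$ there is a non-degenerate set of games, with one ambiguous prompt and four answers, in which the following holds for every $n_0$. The initial utility is at least $u^*-\epsilon$, and $K-2$ clear intents fall from above $1-\epsilon$ to below $\epsilon$. When $K=n-1$, total utility falls from above $n-1-\epsilon$ to below $2+\epsilon$.*

*With Bernoulli rewards, the same holds with probability at least $1-Ce^{-cn_0}$, where $C,c>0$ depend on the game.*

**Proof** [Proof Sketch] All clear intents have the same favorite answer. One drifter causes a brief switch at the first prompt, and its resident moves next door. The drifter stays and discredits the favorite there. This repeats along the line of prompts without hurting anyone, until all clear intents depend on the last copy of their favorite answer. A small drop in that copy's estimate then removes it. ■

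Since $S\le K-1$ always, this gives the third row of the table. The cascades in Theorems 3 and 6 are slow, because later prompts accumulate good data while they wait. This is not necessary for collapse.

**Theorem 7 (Fast collapse)** *Let $n>K\ge4$, with deterministic rewards and sticky users. For every $\epsilon$ and $n_0$ there is a non-degenerate set of games, with one ambiguous prompt and five answers, in which $K-3$ clear intents start above $1-\epsilon$ and stay below $\epsilon$ after $O(n^2(n_0+n)/\epsilon)$ rounds.*

The games in Theorems 5 and 7 depend on $n_0$, and we do not claim that they withstand noise.

**Removing the effect of habit.** Under *merged feedback*, the designer replaces each batch's average reward by the average over all intents that received the same answer in that round. This requires no knowledge of intents.

**Corollary 8** *With deterministic rewards and merged feedback, Theorem 4 holds under every tie-breaking rule. For $n>K\ge2$, the worst-case spillover is then exactly $(K-1)d/(d+1)$.*

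Complete proofs are in Appendix B.

# APPENDICES

## Appendix A. Model Dynamics: Two Tools

The *recorded means* of a pair $(p,a)$ are the averages of $\mu_{\cdot,a}$ over $I_p$ and over each nonempty batch that has received $a$ at $p$. Let $\bar\mu_{p,a}$ be the estimate $\hat\mu_{p,a}$ with every sample replaced by its mean. It is a weighted average of the recorded means.

All recorded means lie in the finite set of averages of $\mu_{\cdot,a}$ over nonempty sets of intents, for $a\in A$. Let $3\delta$ be the smallest gap between distinct elements of this set. Call a run *accurate* if $|\hat\mu_{p,a}-\bar\mu_{p,a}|\le\delta$ for all pairs at all times. Deterministic runs are accurate.

**Lemma 9** *With Bernoulli rewards, a run is accurate with probability at least $1-2K|A|e^{-2\delta^2n_0}$.*

**Proof** Fix $(p,a)$ and list its samples in the order drawn. Let $M_N$ be the sum of the first $N$ samples minus their means, stopping the process if the list ends. Each increment has conditional mean zero and lies in an interval of length one. By Hoeffding's lemma, $\exp(4\delta M_N-2\delta^2N)$ is a nonnegative supermartingale starting at $1$.

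If $M_N\ge\delta N$ for some $N\ge n_0$, this process reaches $e^{2\delta^2n_0}$. By Ville's maximal inequality, that has probability at most $e^{-2\delta^2n_0}$. Apply the same argument to $-M_N$ and take a union bound. ■

**Lemma 10** *The following hold in an accurate run.*

*(i) If every mean recorded so far for $(p,b)$ exceeds every mean recorded so far for $(p,a)$, then $p$ does not play $a$ in the next round.*

*(ii) Suppose that, in all sufficiently late rounds in which $p$ plays $a$, its batch is nonempty and has a mean below every mean ever recorded for $(p,b)$. Then $p$ plays $a$ only finitely often.*

**Proof** In (i), $\bar\mu_{p,b}\ge\bar\mu_{p,a}+3\delta$, so $\hat\mu_{p,b}>\hat\mu_{p,a}$. In (ii), suppose $a$ is played infinitely often. The weight of the early samples tends to zero, so eventually $\bar\mu_{p,b}>\bar\mu_{p,a}+2\delta$ at all times. From then on $a$ is not played, a contradiction. ■

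**Conventions for the constructions.** In the tables below, an answer's name stands for the intent's mean reward for that answer. All unlisted rewards lie in $(0,\eta)$. Each construction defines a nonempty open set of matrices, so its generic members form a non-degenerate set.

## Appendix B. Proofs

### B.1. Proof of Theorem 3

Let $\eta=\epsilon/(100n)$, $r=K-1$ and $\theta=1/(d+1)$. The prompts are $o,p_1,\dots,p_r$, and the answers are $e,a_1,\dots,a_r,b_1,\dots,b_r$.

| Intent | Home | Rewards |
|---|---|---|
| one anchor | $o$ | $e\in(1-\eta,1)$ |
| $d$ drifters | $o$ | $\eta>a_1>\dots>a_r>e>$ all others |
| victim $i\in[r]$ | $p_i$ | $a_i\in(1-\eta,1)$, $\ b_i\in(\theta+\eta,\theta+2\eta)$ |

By Lemma 9, it suffices to consider an accurate run. Initially $o$ plays $e$ and $p_i$ plays $a_i$. Every intent is within $\eta$ of its best reward, so $W_0\ge u^*-\epsilon$.

We claim that $o$ always plays $e$ and that $p_i$ always plays $a_i$ or $b_i$. Suppose this has held so far. Then distinct prompts have played distinct answers, so no user has faced a tie. The anchor and the victims have stayed home, and only victim $i$ has used $b_i$.

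Hence all recorded means of $(o,e)$ exceed $(1-\eta)\theta>\eta$, and all recorded means of $(p_i,b_i)$ exceed $\eta$. Every answer that the claim excludes has only its initial mean, which is below $\eta$. Lemma 10(i) extends the claim to the next round.

Next we show, by induction on $i$, that $a_i$ is played finitely often. Once $a_1,\dots,a_{i-1}$ have stopped being played, every batch for $a_i$ consists of victim $i$ and all the drifters. Its mean is below

$$\frac{1+d\eta}{d+1}<\theta+\eta<\mu_{i,b_i},$$

so Lemma 10(ii) applies. Eventually each $p_i$ plays $b_i$ forever, and victim $i$ receives less than $\theta+2\eta$. ■

### B.2. Proof of Theorem 4 and Corollary 8

Let $C_t(a)$ be the set of intents that receive $a$ in round $t$. When it is nonempty, let $y_t(a)$ be its average reward. We use only the following property of the feedback:

$$\text{every update of a pair }(q,a)\text{ in round }t\text{ averages in the value }y_t(a).\tag{1}$$

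Under the fixed order, (1) holds because all of $C_t(a)$ use one prompt. Under merged feedback, it holds by definition.

Fix a round $T$ and a clear intent $i$, with home $p$ and favorite answer $a$. If some prompt plays $a$ in round $T$, then $u_i^T=u_i^0$. So assume that none does. Let $\lambda$ be the minimum of $y_t(a)$ over rounds $t<T$ with $C_t(a)\ne\emptyset$, and let it be attained in round $t^*$. Round $1$ is such a round, so $\lambda$ is defined. Write $v_q(\cdot)$ for the initial estimates at prompt $q$.

**Step 1: if $q$ played $a$ before round $T$, then $v_q(a)\ge\lambda$.** Suppose $v_q(a)<\lambda$. By (1), the estimate of $(q,a)$ never falls below $v_q(a)$ before round $T$. This was its value when $q$ first chose $a$. The other estimates at $q$ do not change while $q$ plays $a$, and the designer's tie-breaking is fixed. So $q$ still plays $a$ in round $T$, a contradiction.

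**Step 2: $u_i^T\ge\lambda$.** Prompt $p$ played $a$ in round $1$. By Step 1 and (1), the estimate of $(p,a)$ stays at least $\lambda$ until round $T$. Let $b$ be the answer at $p$ in round $T$. When $p$ first chose $b$, its estimate was $\mu_{i,b}$, and this was at least the estimate of $a$. Thus $u_i^T\ge\mu_{i,b}\ge\lambda$.

**Step 3: $\lambda\ge u_i^0/(d+1)$.** Put $C=C_{t^*}(a)$, and note that $i\in C$. We claim that for every $q\ne p$,

$$\sum_{j\in I_q\cap C}(\mu_{j,a}-\lambda)\ge-(|I_q|-1)\lambda.\tag{2}$$

If $I_q\not\subseteq C$, this holds because rewards are nonnegative.

Suppose instead that $I_q\subseteq C$, and let $b$ be the answer at $q$ in round $t^*$. If $b\ne a$, every member of $I_q$ strictly prefers $a$ to $b$, so $v_q(a)>v_q(b)$. Then $q$ could have chosen $b$ for the first time only after playing $a$. In either case, $q$ has played $a$ by round $t^*$. By Step 1, the left side of (2) equals $|I_q|(v_q(a)-\lambda)\ge0$.

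Summing (2) over $q\neq p$ gives

$$0=\sum_{j\in C}(\mu_{j,a}-\lambda)\ge u_i^0-\lambda-d\lambda.$$

This proves Theorem 4 and the first part of Corollary 8. It follows that $S\le(K-1)d/(d+1)$ when $d\geq1$. In the games of Theorem 3, no two prompts ever play the same answer, so merging changes nothing there. Those games give the matching lower bound. ■

### B.3. Proof of Theorem 5

**Upper bound.** Fix a round $T$. For a clear intent $i$, let $x_i$ be its lowest reward among the answers played at its home in rounds $1,\dots,T$. For every other intent, let $x_i=0$. Then $u_i^t\ge x_i$ for all $i$ and all $1\le t\le T$. Define

$$k(y)=|\{j:x_j\le y\}|,\qquad G(x)=\sum_j(x-x_j)^+=\int_0^xk(y)\,dy.$$

For $y\ge0$ we have $d+1\le k(y)\le n$.

We claim that each clear intent satisfies

$$u_i^0-x_i\le G(x_i).\tag{3}$$

Assume $x_i<u_i^0$, since otherwise there is nothing to prove. Let $a$ be the favorite answer of $i$. When the home of $i$ first played the answer worth $x_i$ to it, the estimate of $a$ there was at most $x_i$. That estimate started at $u_i^0>x_i$, so some earlier batch $B$ for $a$ at this prompt had mean at most $x_i$. Loyalty gives $i\in B$. Every $j\in B$ received $a$, so $\mu_{j,a}\ge x_j$. Therefore

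$$0\ge\sum_{j\in B}(\mu_{j,a}-x_i)\ge u_i^0-x_i-G(x_i),$$

which is (3).

Let $\lambda\in(0,1]$ solve $\lambda+G(\lambda)=1$. If $x_i>\lambda$, then $u_i^0-x_i\le1-\lambda=G(\lambda)$. Together with (3), this gives $u_i^0-x_i\le G(\min\{x_i,\lambda\})$ for every clear $i$. Hence

$$S_T\le\sum_iG(\min\{x_i,\lambda\})=\int_0^\lambda k(y)\big(n-k(y)\big)\,dy\le\Phi\int_0^\lambda\big(k(y)+1\big)\,dy=\Phi.$$

**Lower bound.** Let $k$ attain the maximum in $\Phi$. If $k\ge n-1$, then $\Phi<1$ and the claim follows from $S\ge0$. Otherwise, set

$$m=k-d,\quad r=n-1-k,\quad \theta=\frac1{k+1},\quad \eta=\frac1{100n^2},\quad \gamma=\frac{\eta}{n_0+2n}.$$

The prompts, in index order, are $o,q_1,\dots,q_m,p_1,\dots,p_r$. The answers are $e,a_1,\dots,a_{r+1},b_1,\dots,b_r$.

| Intent | Home | Rewards |
|---|---|---|
| one anchor | $o$ | $e\in(1-\eta,1)$ |
| $d$ drifters | $o$ | $\eta>a_1>\dots>a_r>e>$ all others |
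| recruit $j\in[m]$ | $q_j$ | $2\eta+\gamma>a_1>\dots>a_{r+1}>2\eta$ |
| victim $i\in[r]$ | $p_i$ | $a_i\in(1-\eta,1)$, $\ b_i\in(\theta+3\eta,\theta+4\eta)$ |

As in B.1, $o$ always plays $e$ and each $p_i$ always plays $a_i$ or $b_i$. By loyalty, the anchor and the victims stay home.

We show that the run passes through phases $i=1,\dots,r+1$, where phase $i$ starts in the following state:

- Prompt $p_l$ plays $b_l$ for $l<i$, and $a_l$ for $l\ge i$.
- Every $q_j$ plays $a_i$. Its estimates of $a_1,\dots,a_{i-1}$ are below $2\eta$, and it has only initial samples of the other answers.

This holds for $i=1$ in round $1$. Let $i\le r$. While $a_i$ is available, it is the best available answer for all drifters and recruits.

In round $j\le m$ of the phase, suppose that $q_1,\dots,q_{j-1}$ have switched to $a_{i+1}$. The drifters and recruits $1,\dots,j-1$ then use $q_j$, while the other recruits stay home. After this round, $(q_j,a_i)$ has at most $n_0+2n$ samples. All are below $2\eta+\gamma$, and at least one is below $\eta$. By the choice of $\gamma$, their average is below $2\eta$. So $q_j$ switches to $a_{i+1}$.

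Nobody uses $q_j$ for the rest of the phase. In particular, victim $i+1$, if there is one, stays home by loyalty.

After $m$ rounds, only $p_i$ plays $a_i$. Its batch now consists of victim $i$ and all $k$ drifters and recruits, with mean below

$$\frac{1+3\eta k}{k+1}<\theta+3\eta.$$

So $p_i$ eventually switches to $b_i$. From then on only victim $i$ uses $p_i$, and its estimates stay constant. This starts phase $i+1$.

In phase $r+1$, every intent is at home and the policies never change again. Therefore

$$S\ge r(1-\theta-5\eta)=\Phi-\frac{k}{k+1}-5\eta r\ge\Phi-1.\qquad■$$

### B.4. Proof of Theorem 6

Let $\eta=\epsilon/(100n)$ and $r=K-2$. The prompts, in index order, are $o,p_1,\dots,p_r,p_{r+1}$. The answers are $e,f,b,c$.

| Intent | Home | Rewards |
|---|---|---|
| $d$ anchors | $o$ | $e\in(1-\eta,1)$ |
| one drifter | $o$ | $\eta>b>f>e>c$ |
| victim $i\in[r]$ | $p_i$ | $f\in(1-\eta,1)$, $\ b\in(1-2\eta,1-\eta)$, $\ e\in(2\eta,3\eta)$ |
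| one keeper | $p_{r+1}$ | $f\in(1-\eta,1)$, $\ c\in(1-2\eta,1-\eta)$ |

By Lemma 9, it suffices to consider an accurate run. Initially $o$ plays $e$ and all other prompts play $f$. Every intent is within $\eta$ of its best reward, so $W_0\ge u^*-\epsilon$. We use three facts.

(a) Prompt $o$ always plays $e$, and the anchors never leave it. Indeed, every recorded mean of $(o,e)$ exceeds $(1-\eta)/n>\eta$, so Lemma 10(i) applies. Consequently, an intent that *moves* in order to get $e$ always moves to $o$.

(b) A prompt $p_i$ plays $f$ as long as the drifter has never used it. Its recorded means for $f$ exceed $1-\eta$, while its other recorded means are below $1-\eta$.

(c) Every batch for $f$ that contains the drifter has mean below $1-(1-\eta)/n<1-2\eta$.

Phase $i$ starts when the drifter first uses $p_i$. We show by induction that, for $i=1,\dots,r+1$, this happens in the following state:

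- Prompts $p_1,\dots,p_{i-1}$ play $e$ and will never be used again.
- Prompts $p_i,\dots,p_{r+1}$ play $f$, and the drifter has not used them before.
- The residents of $p_1,\dots,p_i$ are at $p_i$, and the other clear intents are at home.

For $i=1$ this is round $1$, in which the drifter moves to the first prompt playing $f$.

**Step 1: the victims leave.** Let $i\le r$. The drifter stays at $p_i$ for as long as it plays $f$ or $b$. This is because $b$ is the drifter's favorite, and no other prompt plays it. By (c) and Lemma 10(ii), $p_i$ cannot play $f$ forever. By Lemma 10(i), the first other answer it plays is $b$. In that round, victims $1,\dots,i$ move to $p_{i+1}$, the first prompt playing $f$. By (b) and stickiness, they stay there for the rest of the phase.

**Step 2: the prompt is abandoned.** The drifter is now alone at $p_i$, so every batch there has mean below $\eta$. The only recorded mean of $(p_i,e)$ exceeds $2\eta$. By Lemma 10(i), $p_i$ does not play $c$ before $e$. By Lemma 10(ii), it cannot play only $f$ and $b$ forever. So it eventually plays $e$.

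In that round the drifter moves to $p_{i+1}$, leaving $p_i$ empty. By (a), nobody moves to $p_i$ again, so its estimates and its answer are frozen. This starts phase $i+1$.

**Step 3: the last copy disappears.** In phase $r+1$, only $p_{r+1}$ can play $f$. Whenever it plays $c$, its batch is the keeper alone, and the victims and the drifter use $o$. So every recorded mean of $(p_{r+1},c)$ exceeds $1-2\eta$. By Lemma 10(i), this prompt plays only $f$ and $c$.

Whenever it plays $f$, its batch contains the drifter. By (c) and Lemma 10(ii), this happens finitely often. Thereafter the policies are constant, and every victim receives $e$, which is worth less than $3\eta$.

When $d=1$, the initial utility exceeds $(n-1)(1-\eta)$. The final utility is below $2+3\eta n$, since only the anchor and the keeper receive more than $3\eta$. ■

### B.5. Proof of Theorem 7

We add a *scout*, which displaces all the victims before they accumulate data. Let $\eta=\epsilon/(100n)$, $\gamma=\eta/(n_0+2n)$ and $r=K-3$. The prompts, in index order, are $o,p_0,p_1,\dots,p_r,q$. The answers are $e,f,b,c,g$.

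| Intent | Home | Rewards |
|---|---|---|
| $d$ anchors | $o$ | $e\in(1-\eta,1)$ |
| drifter $w$ | $o$ | $g\in(2\eta,\mu_{s,e})$, $\ \eta>b>f>e>c$ |
| scout $s$ | $p_0$ | $2\eta+\gamma>f>g>e>2\eta$ |
| victim $i\in[r]$ | $p_i$ | $1>f>b>1-\gamma$, $\ e\in(3\eta,4\eta)$ |
| one keeper | $q$ | $f\in(1-\gamma,1)$, $\ c\in\left(\frac{r+1}{r+2.6},\frac{r+1}{r+2.4}\right)$ |

We also require

$$n<n_0\,\frac{\mu_{s,g}-\mu_{s,e}}{\mu_{s,e}-\mu_{w,g}}<n+1.\tag{4}$$

This can be arranged by taking both differences small. Let $\theta$ be the keeper's reward for $c$.

Fact (a) of B.4 still holds, since $(1-\eta)/n>3\eta$. In particular, any $p_i$ that plays $e$ and is empty stays so forever. Prompt $q$ plays $f$ until the drifter first uses it. Indeed, until then its batches contain only the keeper, victims and possibly the scout. The scout arrives together with all the victims, so every batch has mean above $(r+1)(1-\gamma)/(r+2)>\theta$.

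**Step 1: the scout's pass.** In round $1$, the drifter joins the scout at $p_0$. By the choice of $\gamma$, the estimate of $(p_0,f)$ falls below $2\eta$, and hence below that of $(p_0,e)$. So $p_0$ switches to $g$. The drifter stays, and the scout leaves in search of $f$. By (4), $p_0$ plays $g$ in rounds $2,\dots,n+2$ and then switches to $e$.

For $j=1,\dots,r$, the scout and victims $1,\dots,j$ use $p_j$ in round $j+1$. After that round, $(p_j,f)$ has at most $n_0+2n$ samples, one of which is below $1/2$. Its estimate is therefore below $1-\gamma$. So $p_j$ switches to $b$, and its batch moves to the next prompt. In round $r+2$, the scout and all the victims reach $q$. They stay there while it plays $f$.

**Step 2: the drifter's pass.** From round $n+3$ on, call $p_i$ (for $i\ge1$) *active* until it first plays $e$. An active prompt plays $f$ or $b$.

While any prompt is active, the drifter is alone at an active prompt. If some prompt plays $b$, the drifter uses such a prompt. Otherwise it either stays at an active prompt or moves to the first prompt playing $f$, which is active because $q$ comes last.

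Each pair $(p_i,f)$ or $(p_i,b)$ enters this step with at most $n_0+2n$ samples. After $z\geq 1$ visits by the drifter, its estimate is below $(n_0+2n)/z+\eta$. It is played only while its estimate exceeds $3\eta$, so it is visited $O((n_0+n)/\eta)$ times. Hence all of $p_0,\dots,p_r$ play $e$ by some round $T_1=O(n(n_0+n)/\eta)$, and the drifter then moves to $q$.

**Step 3: collapse.** Let $X$ be the sum of $(\text{sample}-\theta)$ over all samples of $(q,f)$. Initially $X\le n_0$. Before the drifter arrives, $X$ grows by less than $1$ per round: the batch is either the keeper alone, or it contributes at most

$$r+1+3\eta-(r+2)\theta<0.6+3\eta.$$

After the drifter arrives, each round changes $X$ by at most

$$r+1+4\eta-(r+3)\theta<4\eta-\frac{0.4(r+1)}{r+2.6}<-0.1.$$

So within $10(n_0+T_1)+1$ further rounds, $q$ switches to $c$. The keeper is then alone at $q$, and the estimates there stay constant. Every victim moves to $o$ and receives less than $4\eta$ forever. The total number of rounds is $O(n^2(n_0+n)/\epsilon)$. ■
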